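# The sharp threshold for certifying eigenspaces of sparse low-rank random graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** An eigenspace certificate is a confidence ball for the top-$k$ eigenspace of the edge-probability matrix $P$, computed from one graph $A$ and valid under every independent-edge model. We determine when such a ball can be informative, meaning that its radius stays bounded away from one. Suppose that, apart from its diagonal, $P$ has bounded rank and at most $k$ positive eigenvalues. Suppose also that its entries are polynomially small, that every vertex has many near-twins, and that the maximum expected degree satisfies $\log^4n\ll d\le n^{o(1)}$. Then an informative certificate exists if $\lambda_k(P)$ exceeds the noise norm $\|A-P\|$ by a fixed factor, and none exists if it falls short by a fixed factor. In the balanced two-block model this is a signal-to-noise ratio of exactly four times the Kesten–Stigum threshold. If coverage is required only when all edge probabilities are at most $\kappa$, the factor $(1+\kappa)^2$ suffices. Our certificates run in polynomial time and have finite-sample coverage without rank, gap or incoherence assumptions. They involve one constant, depending only on $k$ and the confidence level, which we do not evaluate numerically.

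*Key words:* spectral clustering; eigenvector centrality; confidence regions; Kesten–Stigum threshold; Bethe Hessian; free probability.

**AMS Subject Classifications:** 62G15; 62H30; 05C80; 60B20.

## 1. Introduction

An analyst plots the spectrum of a network and sees two eigenvalues standing clear of the rest. Under a block model, their eigenvectors carry information about the communities. The analyst is prepared to assume independent edges, but not a block model. Does the graph still support a confidence statement about the population eigenspace?

Gokavarapu et al. (2026) formulated this question in terms of certificates. Their procedure returns a ball on the Grassmannian that is valid for every edge-probability matrix. They call the range of models in which the ball is nontrivial its operating envelope. That envelope is much smaller than the range in which spectral clustering works. Their lower bound concerns a vanishing spectral gap, so it leaves open how much of the difference is due to conservative inequalities and how much is unavoidable.

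We answer this question for sparse low-rank models by locating the operating envelope of the best possible certificate. There are three components.

1. We construct a certificate with finite-sample coverage for every $P$. In the low-rank models of Section 2.2, it is informative once $\lambda_k(P)\ge(1+\varepsilon)\|A-P\|$.
2. For subpolynomial degrees and a near-twin condition, no certificate is informative when $\lambda_k(P)\le(1-\varepsilon)\|A-P\|$. This holds for any centre and any computational budget, and even for a certificate designed for the true $P$.
3. A declared bound $P_{ij}\le\kappa$ moves the envelope. In the same low-rank models, $\lambda_k(P)\ge(1+\kappa+\varepsilon)\sqrt d$ then suffices.

For two equal blocks with probabilities $p>q$, put $\gamma^2=n(p-q)^2/\{2(p+q)\}$. Nontrivial estimation begins at the Kesten–Stigum threshold $\gamma^2=1$. When $\log^4n\ll d\le n^{o(1)}$, certification begins at $\gamma^2=4$.

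The obstruction is local. One graph cannot reveal whether the edges in a small ball were random or deterministic. If they were deterministic, the ball gives $P$ a localised eigenvector with eigenvalue close to the noise norm. Matching this obstruction requires a lower confidence bound for $\lambda_k(P)$ that removes the whole upward bias of the sample eigenvalue, although neither $P$ nor its variance profile can be estimated in general. Proposition 7 provides that bound.

### 1.1. Relation to earlier work

First, the closest work is Gokavarapu et al. (2026), which combines matrix Bernstein, Weyl's inequality and the Davis–Kahan theorem. Sharp norm bounds (Benaych-Georges et al., 2020) can remove its logarithmic loss. A Weyl bound still gives away a constant multiple of the noise norm, and so cannot locate the threshold.

Second, sharper inference is available when low rank is assumed (Cheng et al., 2021; Brahma et al., 2026). Bao et al. (2026) estimate spike strengths under an unknown variance profile, assuming fixed rank and incoherence. Here low rank is used only to evaluate the radius, never to prove coverage. Auerbach et al. (2026) work with general independent-edge models, but their targets are densities between groups.

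Third, the Kesten–Stigum threshold is the estimation threshold of the two-block model (Decelle et al., 2011; Massoulié, 2014; Mossel et al., 2015). Moitra et al. (2016) showed that a monotone adversary shifts it. In our setting the data are uncorrupted, and the shift comes from the coverage requirement.

Fourth, our proofs use several existing ideas. The matrices $A-tD$ are a rescaled Bethe Hessian (Saade et al., 2014; see also Dong and McKenzie, 2026). The random-matrix input is the theory of intrinsic freeness, stated in Lemma 3. Hiding signal in an unknown noise variance underlies the lower bounds of Carpentier et al. (2018) for matrix completion. The eigenvalue of a ball is estimated in the manner of the Alon–Boppana bound and its irregular versions (Nilli, 1991; Hoory, 2005; Jiang, 2019).

**Table 1. Signal requirements in the balanced two-block model, for $\log^4n\ll d\le n^{o(1)}$.**

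| Task | Coverage required for | Condition on $\gamma^2$ |
|---|---|---|
| Nontrivial estimation | No requirement | Threshold $1$ |
| Bernstein certificate | All $P$ | At least of order $\log n$ |
| Best certificate | All $P$ | Threshold $4$ |
| Best capped certificate | All $P$ with entries $\le\kappa$ | Between $\max(1,4\kappa)$ and $(1+\kappa)^2$ |

## 2. Model, noise level and the threshold

### 2.1. Sampling model and target

The matrices $A$ and $P$ are symmetric with zero diagonal, and the entries $A_{ij}\sim\mathrm{Bernoulli}(P_{ij})$, $i<j$, are independent. Let $\mathcal P_\kappa$ be the class of such $P$ with all entries at most $\kappa$. Write
$$E=A-P,\qquad \sigma_{ij}^2=P_{ij}(1-P_{ij}),\qquad d_i=\sum_jP_{ij},\qquad D_i=\sum_jA_{ij}.$$
Put $d=\max_id_i$, $D_{\max}=\max_iD_i$, $p_*=\max_{ij}P_{ij}$, $\Delta=\operatorname{diag}(d_i)$, $D=\operatorname{diag}(D_i)$ and $\ell=\log n$, where $n\ge3$. Scalars stand for multiples of the identity in matrix expressions.

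Eigenvalues are listed in decreasing order. Fix $k<n$ and $\alpha\in(0,1)$. Let $U_k(M)$ be the top-$k$ eigenspace of $M$, with ties broken by any fixed rule. The Grassmann distance is $d_{\rm Gr}(U,V)=\|\Pi_U-\Pi_V\|\le1$, where $\Pi_U$ is the orthogonal projector onto $U$.

A *$\kappa$-valid certificate* is a pair $(\widehat V,\widehat r)$, computed from $A$ and possibly randomised, such that
$$\inf_{P\in\mathcal P_\kappa}\mathbb P_P\{d_{\rm Gr}(\widehat V,U_k(P))\le\widehat r\}\ge1-\alpha.\tag{2.1}$$
The case $\kappa=1$ makes no assumption on $P$.

A sequence $P=P_n$ is *$\kappa$-certifiable* if some sequence of $\kappa$-valid certificates has $\mathbb P_P\{\widehat r\le1-\delta\}\to1$ for some $\delta>0$. It is *$\kappa$-uncertifiable* if every such sequence satisfies
$$\limsup_n\mathbb P_P\{\widehat r\le1-\delta\}\le\alpha\qquad\text{for every }\delta>0 .$$
The bound $\alpha$ cannot be lowered, since a valid certificate may guess with probability $\alpha$.

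### 2.2. The threshold theorems

Define the noise level
$$\rho=\rho(P)=\inf_{x\in(0,\infty)^n}\max_i\Big\{\frac1{x_i}+(Px)_i\Big\}.\tag{2.2}$$
We use three conditions on the sequence at which a certificate is evaluated.

- **(S) Sparsity.** $d/\log^4n\to\infty$, and $p_*d^m\to0$ for every fixed $m$.
- **(R) Rank.** Off the diagonal, $P$ agrees with a symmetric matrix $\Theta$ of bounded rank that has at most $k$ positive eigenvalues and diagonal entries in $[0,1]$.
- **(T) Near-twins.** For all fixed $M$ and $\varepsilon>0$, and all large $n$, every vertex $i$ has at least $M$ vertices $i'$ with $\sum_j|P_{ij}-P_{i'j}|\le\varepsilon d$.

The second part of (S) holds if $d=n^{o(1)}$ and $p_*\le n^{-c}$ for some $c>0$. Given (S), condition (T) holds in any block model whose smallest block size diverges. Expected degrees need not be comparable. Under (S), Lemma 4 shows that $\|A-P\|/\rho\to1$ in probability.

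**Theorem 1 (Certification threshold):** Fix $\varepsilon>0$ and assume (S).

(a) If (R) holds and $\lambda_k(P)\ge(1+\varepsilon)\rho$, then $P$ is $1$-certifiable in polynomial time, by a ball centred at $U_k(A)$.

(b) If (T) holds and $\lambda_k(P)\le(1-\varepsilon)\rho$, then $P$ is $1$-uncertifiable.

**Theorem 2 (Capped edge probabilities):** Fix $\varepsilon>0$ and $\kappa\in(0,1]$, and assume (S).

(a) If (R) holds and $\lambda_k(P)\ge(1+\kappa+\varepsilon)\sqrt d$, then $P$ is $\kappa$-certifiable in polynomial time.

(b) If (T) holds and $\lambda_k(P)\le(1-\varepsilon)\sqrt\kappa\,\rho$, then $P$ is $\kappa$-uncertifiable.

Sections 3 and 4 prove parts (a), and Section 5 proves parts (b).

### 2.3. Comparison with a free model

Independence gives, for every matrix $N$,
$$\mathcal S(N):=\mathbb E[ENE]=\operatorname{diag}\Big(\sum_j\sigma_{ij}^2N_{jj}\Big)+\big(\sigma_{ij}^2N_{ji}\big)_{ij}.\tag{2.3}$$
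By Cauchy–Schwarz, the absolute row and column sums of the last matrix are at most $\sqrt d\,\|N\|$, and hence so is its norm. We also have $\operatorname{Var}(\operatorname{tr}NE)\le\|N\|_F^2$. In particular, $\|\mathcal S(xx^\top)\|\le1$ for unit vectors $x$.

Let $Y=Y_0+O^\top EO$, where $Y_0$ is real symmetric, $O$ has orthonormal columns, and both are deterministic. Put $S(M)=O^\top\mathcal S(OMO^\top)O$. The free model $Y_{\rm free}$ is the matrix-valued semicircular operator with the same mean and covariance as $Y$. Let $\zeta$ be the top of its spectrum, and set
$$G(\omega)=(\mathrm{id}\otimes\tau)[(\omega-Y_{\rm free})^{-1}].$$
We use only that $\mathrm{id}\otimes\tau$ is a unital positive map into matrices, together with the following known results.

**Lemma 3 (Intrinsic freeness):** Let $\bar d\ge\max(d,\ell)$. For a universal constant $C$:

(a) $\zeta=\inf_{M\succ0}\lambda_1\{Y_0+M^{-1}+S(M)\}$.

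(b) $G(\omega)^{-1}=\omega-Y_0-S(G(\omega))$ if $\operatorname{Im}\omega>0$ or if $\omega>\zeta$ is real.

(c) $\mathbb P\{|\lambda_1(Y)-\zeta|>C\bar d^{1/3}\ell^{2/3}\}\le n^{-4}$.

(d) $\|\mathbb E(\omega-Y)^{-1}-G(\omega)\|\le C\bar d/(\operatorname{Im}\omega)^4$ if $\operatorname{Im}\omega\ge1$.

Part (a) is the formula of Lehner (1999), in the form (1.6) of Bandeira et al. (2024). Part (b) is the matrix Dyson equation (Haagerup and Thorbjørnsen, 2005), extended to real $\omega$ by continuity. Part (c) combines Corollary 2.3 and Theorem 2.4 of Bandeira et al. (2024). Part (d) combines Theorem 2.8 of Bandeira et al. (2023) with the resolvent universality theorem of Brailovskaya and van Handel (2024). In the notation of those papers, $\sigma(Y)^2\le\bar d$ and $R(Y),v(Y),\sigma_*(Y)\le1$. None of the error bounds depends on $Y_0$.

**Lemma 4 (Noise level):** We have $\sqrt d\le\rho\le2\sqrt d$, with $\rho=2\sqrt d$ if all $d_i$ are equal. If $d/\ell^4\to\infty$ and $p_*\to0$, then $\|E\|=\rho+o_{\mathbb P}(\sqrt d)$.

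**Proof:** Constant vectors $x$ give the upper bound. If the maximum in (2.2) equals $z$, then every $x_j\ge1/z$, so $z\ge d/z$. If the degrees are equal, the smallest coordinate of $x$ gives $z\ge1/x_i+dx_i\ge2\sqrt d$.

Apply Lemma 3(a) to $E$. Diagonal choices of $M$ give $\zeta\le\rho$. For general $M$, inspect the diagonal and use $(M^{-1})_{ii}\ge1/M_{ii}$ to obtain $\zeta\ge(1-p_*)\rho$. Lemma 3(c), which applies equally to $-E$, completes the proof. $\square$

## 3. Finite-sample certificates

Throughout this section $P$ is arbitrary, and $C$ denotes constants depending only on $k$.

### 3.1. An observable debiasing map

Let $K$ be a large constant. Let $\bar d$ be the smallest power of two that is at least $2\max(1,D_{\max})$, and put
$$\eta=K(\bar d^3\ell^2)^{1/7},\qquad \mathcal T=\{0,\ \eta/\bar d,\ 2\eta/\bar d,\dots\}\cap[0,3/\sqrt{\bar d}\,].\tag{3.1}$$
If $\eta>\sqrt{\bar d}$, the procedure declines, that is, it returns radius one. Otherwise
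$$\bar d\ge K^{14}\ell^4,\qquad \eta\ge K\bar d^{1/3}\ell^{2/3},\qquad \bar d^3/\eta^7\le K^{-7},\qquad|\mathcal T|\le4\sqrt{\bar d}/\eta.\tag{3.2}$$

For $t\in\mathcal T$ and $z\in\mathbb R$, define
$$X_t=A-tD,\qquad R_t(z)=\{\max(z-X_t,\eta)\}^{-1},$$
where the maximum acts on eigenvalues. Set
$$a_t(z)=\max_i\sum_jA_{ij}\{R_t(z)_{jj}-t\},\qquad s_t(z)=\max_i\sum_jA_{ij}\{R_t(z)^2\}_{jj},$$
$$\beta_t(z)=z-a_t(z)-75\eta\{1+s_t(z)\}^2.\tag{3.3}$$
Both $a_t$ and $s_t$ are bounded, continuous and nonincreasing. Hence $\beta_t$ is an increasing bijection of $\mathbb R$. The term $a_t$ corrects the bias of an eigenvalue at $z$, and the term $s_t$ penalises proximity to the bulk.

We first dispose of the randomness in $\bar d$. By scalar Bernstein,
$$\max_i|D_i-d_i|\le2\sqrt{d\ell}+2\ell\tag{3.4}$$
with probability at least $1-2/n$. If (3.4) holds, $K$ is large and the procedure does not decline, then $d\le\bar d\le8d$. This leaves at most four values of $\bar d$. Fix one, treat $\bar d,\eta,\mathcal T$ as deterministic, and let $\Omega$ be the event that this value is observed and (3.4) holds. With $X_t^\circ=A-t\Delta$, we have on $\Omega$
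$$\|X_t-X_t^\circ\|\le12\sqrt\ell\le\eta/2.\tag{3.5}$$

Say that a statement holds *typically* if the probability that $\Omega$ occurs and the statement fails is at most $C\bar d^{5/2}/\eta^6$. Consider a bounded number of typical statements for each $t\in\mathcal T$. The procedure always declines unless $n\ge K^{14}/4$, so (3.2) and a union bound give
$$\mathbb P\{\text{the procedure does not decline, and (3.4) or one of the statements fails}\}\le CK^{-7}.\tag{3.6}$$
For example, $\|E\|\le3\sqrt{\bar d}$ holds typically, by Lemma 3(a) with $M=\bar d^{-1/2}$ and Lemma 3(c).

The next lemma shows that a free spectral edge at which $S(G')$ stays bounded must come from an eigenvalue of $Y_0+S(G)$.

**Lemma 5 (Edge inequality):** For real $z>\zeta$, put $G=G(z)$, $G_2=-G'(z)$ and $s=\|S(G_2)\|$. Then
$$\lambda_1\{Y_0+S(G)\}\ge z-4(1+s)^2(z-\zeta).$$

**Proof:** Both $G$ and $G_2$ are positive definite. Differentiating Lemma 3(b) gives $G_2=GJG$ with $J=1+S(G_2)$. Put
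$$b=\frac1{2(1+s)},\qquad\delta=\frac1{2(1+s)^2\|G\|}.$$
Then $0\preceq\delta G^{1/2}JG^{1/2}\preceq b$, so
$$0\prec M:=(G^{-1}-\delta J)^{-1}\preceq G+\frac{\delta}{1-b}G_2 .$$
By Lemma 3(b),
$$Y_0+M^{-1}+S(M)\preceq z-\delta+\frac{\delta b}{1-b}S(G_2)\preceq z-\frac\delta2 .$$
Lemma 3(a) now gives $\delta\le2(z-\zeta)$. It remains to note that $1/\|G\|=z-\lambda_1\{Y_0+S(G)\}$. $\square$

The variances in $S(G)$ are unknown, but they can be bounded using observed edges. Define the $1$-Lipschitz function $h_\kappa(x)=\max\{x,(1-\kappa)x\}$. For $P\in\mathcal P_\kappa$ and real $x$, we have $\sigma_{ij}^2x\le P_{ij}h_\kappa(x)$.

**Lemma 6 (Transfer to observed edges):** Let $P\in\mathcal P_\kappa$, $t\in\mathcal T$ and $Y=O^\top(X_t^\circ-B)O$. Here $O$ has at least $n-k$ columns, and $B$ is deterministic and symmetric with rank at most $k$. Fix a vertex $i$ and complex numbers $c,\omega$ with $|c|\le2$ and $\operatorname{Im}\omega=\eta$. Put $H=OG(\omega)O^\top$ and $g=(\omega-X_t)^{-1}$. Then, typically,
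$$\sum_j\sigma_{ij}^2\operatorname{Re}(cH_{jj})\le\sum_jA_{ij}\,h_\kappa\{\operatorname{Re}(cg_{jj})\}+\eta .$$

The proof is in Appendix A. We can now state the inequality behind both certificates.

**Proposition 7 (Debiasing):** Fix $t\in\mathcal T$ and $m\in\{k-1,k\}$. Let the columns of $O$ be an orthonormal basis of $U_m(P)^\perp$, and put $\xi=\lambda_1(O^\top X_tO)$. Then, typically,
$$\beta_t(\xi)\le\lambda_{m+1}(P).$$

**Proof:** Take $Y=O^\top X_t^\circ O$, so that $Y_0=O^\top(P-t\Delta)O$. Put $z=\zeta+2\eta$ and $\omega=z+\mathrm i\eta$, which are deterministic. By Lemma 3(c) and (3.5), typically $\xi\le z-\eta$.

Consider the functions
$$\psi(y)=\operatorname{Re}\frac{1+\mathrm i/2}{y+\mathrm i\eta}=\frac{y+\eta/2}{y^2+\eta^2},\qquad \chi(y)=\frac1\eta\operatorname{Re}\frac{2\mathrm i}{y+\mathrm i\eta}=\frac2{y^2+\eta^2}.$$
For $y\ge2\eta$ they satisfy $1/y\le\psi(y)$ and $1/y^2\le\chi(y)$. Since $z-Y_{\rm free}\succeq2\eta$, in the notation of Lemmas 5 and 6 we obtain
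$$(OGO^\top)_{jj}\le\operatorname{Re}\{(1+\mathrm i/2)H_{jj}\},\qquad (OG_2O^\top)_{jj}\le\eta^{-1}\operatorname{Re}(2\mathrm iH_{jj}).$$
For all real $y$ we also have $\psi(y)\le1/\max(y-\eta,\eta)$ and $\chi(y)\le2/\max(y-\eta,\eta)^2$. Therefore
$$\psi(z-X_t)\preceq R_t(\xi),\qquad\chi(z-X_t)\preceq2R_t(\xi)^2 .$$

Apply Lemma 6 with $\kappa=1$ twice, at the deterministic vertices attaining the two maxima below. Together with (3.5), this gives, typically,
$$\max_i\Big\{\sum_j\sigma_{ij}^2(OGO^\top)_{jj}-td_i\Big\}\le a_t(\xi)+2\eta,\qquad \max_i\sum_j\sigma_{ij}^2(OG_2O^\top)_{jj}\le2s_t(\xi)+1 .$$
The last term of (2.3) contributes at most $\sqrt{\bar d}/\eta\le\eta$ for $G$, and at most $\sqrt{\bar d}/\eta^2\le1$ for $G_2$. Hence
$$\lambda_1\{Y_0+S(G)\}\le\lambda_{m+1}(P)+a_t(\xi)+3\eta,\qquad1+\|S(G_2)\|\le3\{1+s_t(\xi)\}.$$
Lemma 5 yields
$$\lambda_{m+1}(P)\ge\xi-a_t(\xi)-2\eta-72\eta\{1+s_t(\xi)\}^2\ge\beta_t(\xi).\qquad\square$$

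### 3.2. A certificate for every probability matrix

We use the following form of the tangent theorem of Davis and Kahan (1970).

**Lemma 8 (Tangent bound):** Let $X$ be symmetric and let $U$ be an $m$-dimensional subspace. Suppose that $x^\top Xx\ge\lambda_{m+1}(X)+\delta$ for all unit $x\in U$, where $\delta>0$, and that $\|(1-\Pi_U)X\Pi_U\|\le b$. Then
$$d_{\rm Gr}(U,U_m(X))\le(1+\delta^2/b^2)^{-1/2}.$$

**Proof:** Put $V=U_m(X)$ and $s=\|(1-\Pi_V)\Pi_U\|=d_{\rm Gr}(U,V)$. Choose unit singular vectors $x\in U$ and $y\in V^\perp$ with $(1-\Pi_V)x=sy$ and $\Pi_Uy=sx$. Since $V^\perp$ is invariant,
$$s\lambda_{m+1}(X)\ge s\,y^\top Xy=y^\top Xx\ge s\,x^\top Xx-b\sqrt{1-s^2}.$$
Thus $s\delta\le b\sqrt{1-s^2}$. $\square$

Define
$$\underline\lambda=\max_{t\in\mathcal T}\beta_t(\lambda_k(X_t)),\qquad\widehat\delta=\{\underline\lambda-\eta-\lambda_{k+1}(A)\}_+,\qquad\widehat r=\Big(1+\frac{\widehat\delta^2}{9\bar d}\Big)^{-1/2}.\tag{3.7}$$

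**Theorem 9 (Confidence ball around the adjacency embedding):** There is a constant $K_0(k,\alpha)$ such that, for all $K\ge K_0$ and all $n$, the pair $(U_k(A),\widehat r)$ is a $1$-valid certificate.

**Proof:** For $m=k-1$, interlacing gives $\xi\ge\lambda_k(X_t)$. Proposition 7, applied to every $t\in\mathcal T$, therefore gives $\underline\lambda\le\lambda_k(P)$.

Let $\Pi$ project onto $U_k(P)$. Since $\mathbb E\|\Pi E\Pi\|_F^2\le k^2$, typically $\|\Pi E\Pi\|\le\eta$. Then $x^\top Ax\ge\underline\lambda-\eta$ for every unit $x\in U_k(P)$. Also, typically, $\|(1-\Pi)A\Pi\|\le\|E\|\le3\sqrt{\bar d}$. If $\widehat\delta>0$, Lemma 8 gives coverage, and otherwise the radius is one. By (3.6) the error probability is at most $CK^{-7}\le\alpha$. $\square$

### 3.3. A certificate under a declared cap

If $P_{ij}\le\kappa$, a fixed share of the observed bulk must be noise. This permits an upper bound on $\lambda_{k+1}(P)$ that lies inside the bulk. For $t>0$, put $g=(1/t+\mathrm i\eta-X_t)^{-1}$ and
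$$u_t=\frac1t+\max_i\sum_jA_{ij}\{t+h_\kappa(-\operatorname{Re}g_{jj})\}+5\eta.\tag{3.8}$$

**Proposition 10 (Upper eigenvalue bound):** Let $P\in\mathcal P_\kappa$ and $0<t\in\mathcal T$. Typically,
$$\lambda_{k+1}(X_t)\le1/t-\eta\quad\Longrightarrow\quad\lambda_{k+1}(P)\le u_t .$$

**Proof:** Write $z=1/t$, $\omega=z+\mathrm i\eta$ and $\mu=\lambda_{k+1}(P)$. If $\mu>z+6\bar d/\eta$, Weyl's inequality rules out the premise whenever $\|E\|\le3\sqrt{\bar d}$. If $\mu<z-6\bar d/\eta$, the conclusion holds because $u_t\ge z-\bar d/\eta$. We may thus assume $|\mu-z|\le6\bar d/\eta$.

Let $F$ have as columns the top $k+1$ eigenvectors $f_j$ of $P$. Put
$$B=\sum_{j\le k}(\lambda_j(P)-\mu)f_jf_j^\top\succeq0,\qquad Y=X_t^\circ-B .$$
Then $(P-B)F=\mu F$. By Lemma 3(b), the deterministic matrix
$$T=G(\omega)^{-1}F=\{\omega-\mu+t\Delta-\mathcal S(G(\omega))\}F$$
has rank $k+1$ and norm at most $C\bar d/\eta$.

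Let $\operatorname{Re}$ of a matrix denote its Hermitian part. Use (2.3), (3.5) and Lemma 6 with $c=-1$, at the vertex maximising $td_i-\sum_j\sigma_{ij}^2\operatorname{Re}G(\omega)_{jj}$. Typically,
$$\operatorname{Re}\{T^*G(\omega)T\}=F^\top\{z-\mu+t\Delta-\operatorname{Re}\mathcal S(G(\omega))\}F\preceq u_t-\mu-2\eta .$$

Now replace $G(\omega)$ by $(\omega-Y)^{-1}$ on the left. By Lemma 3(d), the bias is at most $C\bar d^3/\eta^6\le\eta/2$. By (A.1) in Appendix A, the fluctuation has expected norm at most $C\bar d^{5/2}/\eta^5$, so it is typically at most $\eta/2$. If $\mu>u_t$, it follows that
$$T^*\frac{z-Y}{(z-Y)^2+\eta^2}\,T\prec0 .$$
Hence $\lambda_{k+1}(Y)>z$. Since $Y\preceq X_t+\eta$, the premise fails. $\square$

Let $\bar\lambda$ be the smallest $u_t$ among the positive $t\in\mathcal T$ that satisfy the premise, and decline if there is none. Choose $\widehat t\in\mathcal T$ to maximise
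$$\delta_t=\{\lambda_k(X_t)-\beta_t^{-1}(\bar\lambda)\}_+,\qquad\text{and put}\quad\widehat r_\kappa=\Big(1+\frac{\delta_{\widehat t}^2}{36\bar d}\Big)^{-1/2}.\tag{3.9}$$

**Theorem 11 (Capped confidence ball):** For all $K\ge K_0(k,\alpha)$ and all $n$, the pair $(U_k(X_{\widehat t}),\widehat r_\kappa)$ is a $\kappa$-valid certificate.

**Proof:** By (3.6), we may assume that $\|E\|\le3\sqrt{\bar d}$ and that Proposition 10 and Proposition 7, with $m=k$, hold for all $t$. The quadratic form of $X_t$ on unit vectors of $U_k(P)^\perp$ is then at most $\beta_t^{-1}(\bar\lambda)$. The block of $X_t$ between $U_k(P)$ and its complement has norm at most $\|E-tD\|\le6\sqrt{\bar d}$. If $\delta_{\widehat t}>0$, apply Lemma 8 to $-X_{\widehat t}$ and $U_k(P)^\perp$. Taking complements preserves $d_{\rm Gr}$. $\square$

Both certificates are computed from the eigendecompositions of the $|\mathcal T|=O(\sqrt n)$ matrices $X_t$.

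## 4. Operating envelopes

In this section $K$ is fixed, and we assume (R), $d/\ell^4\to\infty$ and $p_*\to0$. All assertions hold with probability tending to one. In particular, $d\le\bar d\le5d$ and $\eta=o(\sqrt d)$, and we again fix the value of $\bar d$. The letter $c$ denotes positive constants depending only on $\varepsilon$.

Let $\lambda=1/t$ be deterministic with
$$(1+\varepsilon)\sqrt d\le\lambda\le10\sqrt d.\tag{4.1}$$
The reciprocals of the points of $\mathcal T$ have spacing $o(\sqrt d)$ in this range. Put $W=X_t-\Theta$ and $\Gamma=(\lambda-W)^{-1}$.

**Lemma 12 (Isotropy):** Under (4.1), $W\preceq\lambda-c\sqrt d$. Moreover, $x^\top\Gamma x=(1+o(1))t$ uniformly over any prescribed set of at most $n^2$ unit vectors.

**Proof:** Let $V=\mathcal S(1)=\operatorname{diag}(\sum_j\sigma_{ij}^2)$ and $W^\circ=E-tV$. Since $\|W-W^\circ\|\le1+t\|D-V\|=o(\sqrt d)$, it suffices to treat $W^\circ$. For a unit vector $x$, consider the convex function $f(a)=\lambda_1(W^\circ+axx^\top)$. Its free counterpart is
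$$\zeta(a)=\inf_{M\succ0}\lambda_1\{axx^\top-tV+M^{-1}+\mathcal S(M)\}.$$
The choice $M=d^{-1/2}$ gives $\zeta(0)\le\lambda-(\lambda-\sqrt d)^2/\lambda$. The choice $M=t+xx^\top$ gives $\zeta(\lambda)\le\lambda+2$.

We claim that $\zeta(\lambda)\ge\lambda$. Let $\mu$ be the smallest eigenvalue of $M$, so that $\mathcal S(M)\succeq\mu V$. If $\mu\ge t$, test the matrix on $x$. If $\mu<t$, test it on an eigenvector for $\mu$. This gives at least $1/\mu-(t-\mu)d$, which is at least $1/t$ because $t\mu d\le1$.

By Lemma 3(c), $f(0)\le\lambda-c\sqrt d$ and $f(\lambda)=\lambda+o(\sqrt d)$, uniformly over the prescribed vectors. Convexity gives $f((1-\delta)\lambda)<\lambda<f((1+\delta)\lambda)$ for some $\delta=o(1)$. Finally, for $a>0$, the inequality $f(a)<\lambda$ is equivalent to $a\,x^\top(\lambda-W^\circ)^{-1}x<1$. $\square$

**Proposition 13 (The correction is asymptotically exact):** Under (4.1):

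(a) $\lambda_{k+1}(X_t)\le\lambda-c\sqrt d$ and $\beta_t(\lambda)\ge\lambda-o(\sqrt d)$.

(b) $u_t\le\lambda+\kappa d/\lambda+o(\sqrt d)$.

(c) If $\lambda\le\lambda_k(P)-\varepsilon\sqrt d$, then $\lambda_k(X_t)\ge\lambda+c\sqrt d$.

**Proof:** (a) The first claim follows from Lemma 12, because $\Theta$ has at most $k$ positive eigenvalues. The clipping in $R_t(\lambda)$ therefore changes at most $k$ eigenvalues. Hence $R_t(\lambda)-\Gamma$ has bounded rank and norm at most $2/\eta$, so
$$\sum_j|R_t(\lambda)_{jj}-\Gamma_{jj}|=O(1/\eta).$$
Lemma 12 gives $\Gamma_{jj}=(1+o(1))t$ uniformly in $j$, and thus $a_t(\lambda)=o(\sqrt d)$. Also $s_t(\lambda)\le D_{\max}/(c^2d)+k/\eta^2=O(1)$.

(b) The matrix $g$ in (3.8) differs from $(\lambda+\mathrm i\eta-W)^{-1}$ by a matrix of bounded rank and norm at most $2/\eta$. The latter resolvent differs from $\Gamma$ by $O(\eta/d)=o(t)$ in norm. Now use $t+h_\kappa(-t)=\kappa t$.

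(c) Write $\Theta=Z\Lambda Z^\top$, where $Z$ holds orthonormal eigenvectors for the nonzero eigenvalues. By Lemma 12 and polarisation, $\|Z^\top\Gamma Z-t\|=o(t)$. For $v$ supported on the top $k$ coordinates, put $y=\Gamma Z(Z^\top\Gamma Z)^{-1}v$. Then $Z^\top y=v$, $\|y\|\le\|v\|/c$, and
$$y^\top(X_t-\lambda)y=v^\top\Lambda v-v^\top(Z^\top\Gamma Z)^{-1}v\ge\tfrac12\varepsilon\sqrt d\,\|v\|^2 .$$
These vectors form a $k$-dimensional space, so the Courant–Fischer theorem applies. $\square$

**Theorem 14 (Informative radii):** Assume (R), $d/\ell^4\to\infty$ and $p_*\to0$. With probability tending to one:

(a) If $\lambda_k(P)\ge(1+\varepsilon)\rho$, then
$$\frac{\widehat r}{\sqrt{1-\widehat r^2}}\le\frac{40\sqrt d}{\lambda_k(P)-\rho}\le\frac{40}\varepsilon .$$

(b) If $\lambda_k(P)\ge(1+\kappa+\varepsilon)\sqrt d$, then $\widehat r_\kappa\le1-c$.

**Proof:** (a) Write $\lambda_k=\lambda_k(P)$. The left side equals $3\sqrt{\bar d}/\widehat\delta\le7\sqrt d/\widehat\delta$. By (R) and Lemma 4, $\lambda_{k+1}(A)\le\rho+o(\sqrt d)$.

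Suppose first that $\lambda_k\le10\sqrt d$. Choose $t\in\mathcal T$ with
$$\tfrac12(\lambda_k-\rho)\le1/t-\rho\le\tfrac23(\lambda_k-\rho).$$
Proposition 13, used with $\varepsilon/3$, gives $\underline\lambda\ge\beta_t(1/t)\ge1/t-o(\sqrt d)$. Hence $\widehat\delta\ge(\lambda_k-\rho)/3$.

If $\lambda_k>10\sqrt d$, take $t=0$ and $z=\lambda_k(A)$. Then $z\ge\lambda_k-3\sqrt d$ and $\lambda_{k+1}(A)\le3\sqrt d$. It follows that $a_0(z)\le D_{\max}/(4\sqrt d)+k/\eta$ and $s_0(z)=O(1)$. Hence $\widehat\delta\ge\lambda_k-8\sqrt d\ge\lambda_k/5$.

(b) We may assume $\varepsilon\le1$. Choose $t_1,t_2\in\mathcal T$ with
$$1/t_1=(1+\varepsilon/4+o(1))\sqrt d,\qquad1/t_2=(1+\kappa+\varepsilon/2+o(1))\sqrt d .$$
Proposition 13 at $t_1$ gives $\bar\lambda\le(1+\kappa+\varepsilon/4+o(1))\sqrt d$. At $t_2$ it gives $\beta_{t_2}(1/t_2)>\bar\lambda$ and $\lambda_k(X_{t_2})\ge1/t_2+c\sqrt d$. Thus $\delta_{t_2}\ge c\sqrt d$. $\square$

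Theorems 9, 11 and 14 prove parts (a) of Theorems 1 and 2.

## 5. Why no certificate can pass the noise level

Put $c_L=\cos\{\pi/(L+2)\}$. The first lemma shows that the noise level is visible, up to the factor $c_L$, within $L$ steps of some vertex. Reciprocals and inequalities of vectors are taken coordinatewise.

**Lemma 15 (Finite depth):** Let $x^{(-1)}=0$. Suppose that positive vectors $x^{(0)},\dots,x^{(L-1)}$ satisfy
$$1/x^{(h)}+Px^{(h-1)}=z\qquad(0\le h<L),\tag{5.1}$$
and that $Px^{(L-1)}\le z$. Then $z\ge c_L\rho$.

**Proof:** Let $(b_0,\dots,b_L)$ be the unit Perron vector of the path on $L+1$ vertices, so that $\sum_{h<L}b_hb_{h+1}=c_L$. Put $y=\sum_{h<L}b_{h+1}^2x^{(h)}$. Sum the $L+1$ relations with weights $b_h^2$, and apply Cauchy–Schwarz:
$$z\ge\sum_{h<L}\frac{b_h^2}{x^{(h)}}+Py\ge\frac{c_L^2}y+Py .$$
Now take $x=y/c_L$ in (2.2). $\square$

**Theorem 16 (Frozen-ball lower bound):** Fix $L\ge1$, $\kappa\in(0,1]$ and $\varepsilon\in(0,1)$. Assume (T), $d/\log n\to\infty$ and $p_*d^{2L}\to0$. If
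$$\lambda_k(P)\le(1-\varepsilon)\sqrt\kappa\,c_L\,\rho ,$$
then $P$ is $\kappa$-uncertifiable.

**Proof:** Fix $\delta\in(0,1)$ and an integer $M>2k/\delta$. We construct $M$ random alternatives, each of which reproduces the law of $A$ exactly. We then show that a ball of radius $1-\delta$ covers at most $2k/\delta$ of their eigenspaces.

*Step 1: roots.* Put $z=(1-\varepsilon/4)c_L\rho$ and $\nu=\varepsilon c_L\rho/8$, so that $\varepsilon\sqrt d/16\le\nu<z$. Run the recursion (5.1) until the first index $h$ at which some vertex has $(Px^{(h-1)})_i\ge z-\nu$. By Lemma 15, $1\le h\le L$. For $0\le m<h$ we have $0<x^{(m)}\le1/\nu$. By (T), there are distinct deterministic vertices $o_1,\dots,o_M$ with
$$(Px^{(h-1)})_{o_a}\ge z-2\nu .$$

*Step 2: alternatives.* Generate $A$ in two stages. First draw a graph $B$ with independent edges of probabilities $P_{ij}/\kappa$. Then retain each edge independently with probability $\kappa$.

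Let $H_a$ and $N_a$ be the balls of radii $L-1$ and $L$ around $o_a$ in $B$. Define
$$P^{(a)}_{ij}=\begin{cases}\kappa B_{ij},&\{i,j\}\cap H_a\ne\varnothing,\\ P_{ij},&\text{otherwise.}\end{cases}$$
Breadth-first search determines $H_a$ by inspecting only pairs that meet $H_a$. Given $H_a$ and the values of $B$ on those pairs, the other pairs keep their original independent laws. The conditional law of $A$ is therefore exactly $\mathbb P_{P^{(a)}}$. Since $P^{(a)}\in\mathcal P_\kappa$ for large $n$, every $\kappa$-valid certificate satisfies
$$\mathbb P\{d_{\rm Gr}(\widehat V,U_k(P^{(a)}))>\widehat r\}\le\alpha\qquad(a=1,\dots,M).\tag{5.2}$$

By Bernstein's inequality, with probability tending to one all degrees of $B$ are at most $2d/\kappa$ and
$$\kappa Bx^{(m)}\ge Px^{(m)}-\nu/2\qquad(0\le m<h).\tag{5.3}$$
The expected number of paths of length at most $2L$ between two roots is $O(p_*d^{2L-1})$. Hence the sets $N_a$ are also disjoint with probability tending to one. Let $\mathcal G$ be the event that all these properties hold. We work on $\mathcal G$ in Steps 3 and 4.

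*Step 3: a large local eigenvalue.* Let $B_a$ be the adjacency matrix, on $N_a$, of the edges of $B$ that meet $H_a$. Let $T$ be the adjacency matrix of the tree of non-backtracking walks in $B$ of length at most $h$ starting at $o_a$. Closed walks from a node of this tree project injectively to closed walks in $B_a$. Comparing their growth rates gives $\lambda_1(T)\le\lambda_1(B_a)$.

Define a positive function $f$ on the tree. It equals one at the root. At a walk of length $m\ge1$ ending at $v$, it equals $\sqrt\kappa\,x_v^{(h-m)}$ times its value at the parent. At such a node, (5.1) and (5.3) give
$$\frac{\sqrt\kappa\,Tf}{f}=\frac1{x_v^{(h-m)}}+\kappa\sum_{\text{children }w}x_w^{(h-m-1)}\ge z-\frac\nu2-\frac1\nu .$$
The term $1/\nu$ accounts for the one neighbour that is not a child. At the root the ratio is at least $z-5\nu/2$. With $\nu'=\sqrt\kappa\,\nu$, we obtain for large $n$
$$\lambda_1(\kappa B_a)\ge\sqrt\kappa\,(z-3\nu)\ge\lambda_k(P)+2\nu'.\tag{5.4}$$

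*Step 4: localisation.* Let $P_a$ be the principal submatrix of $P$ on $N_a^c$, and put $\widetilde P=\kappa B_a\oplus P_a$. Since $|N_a|=O(d^L)$,
$$\|P^{(a)}-\widetilde P\|_F^2\le2|N_a|\,p_*d=o(1).$$
We claim that $U_k(P^{(a)})$ contains a unit vector $w_a$ whose restriction to $N_a^c$ has norm $o(1)$. We use the sine theorem of Davis and Kahan (1970). It says that if an invariant subspace of $P^{(a)}$ and one of $\widetilde P$ have spectra on opposite sides of an interval of length $\nu'$, then the product of their projectors has norm at most $\|P^{(a)}-\widetilde P\|/\nu'$.

Suppose that $\lambda_k(P^{(a)})\ge\lambda_k(P)+\nu'$. Choose a unit $w_a\in U_k(P^{(a)})$ orthogonal to the top $k-1$ eigenvectors of $P_a$. By interlacing, the other eigenvalues of $P_a$ are at most $\lambda_k(P)$. The sine theorem shows that the projection of $w_a$ on their eigenvectors is $o(1)$.

Otherwise $\lambda_{k+1}(P^{(a)})<\lambda_k(P)+\nu'$. By (5.4) and the sine theorem, the top eigenvector of $B_a$ is within $o(1)$ of $U_k(P^{(a)})$. This proves the claim in both cases.

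*Step 5: counting.* Suppose that $\mathcal G$ holds, that $\widehat r\le1-\delta$, and that the ball covers $U_k(P^{(a)})$. Then $\|\Pi_{\widehat V}w_a\|^2\ge1-(1-\delta)^2\ge\delta$. For large $n$ it follows that
$$\sum_{i\in N_a}(\Pi_{\widehat V})_{ii}\ge\delta/2 .$$
The sets $N_a$ are disjoint and $\operatorname{tr}\Pi_{\widehat V}=k$, so at most $2k/\delta$ alternatives are covered. Summing (5.2) over $a$ gives
$$(M-2k/\delta)\,\mathbb P(\{\widehat r\le1-\delta\}\cap\mathcal G)\le M\alpha .$$
Let $n\to\infty$ and then $M\to\infty$. $\square$

Under (S), the depth $L$ can be arbitrarily large, and $c_L\to1$. This proves parts (b) of Theorems 1 and 2.

## 6. Examples

### 6.1. Balanced two-block model

Let $n=2m$ and $k=2$. The two blocks have equal size, with probability $p$ within blocks and $q<p$ between them.

**Corollary 17 (Four times Kesten–Stigum):** Suppose that $\log^4n\ll d\le n^{o(1)}$ and $n(p-q)^2/\{2(p+q)\}\to\gamma^2$, where $\gamma>0$.

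(a) The model is $1$-certifiable if $\gamma>2$ and $1$-uncertifiable if $\gamma<2$.

(b) It is $\kappa$-certifiable if $\gamma>1+\kappa$ and $\kappa$-uncertifiable if $\gamma<2\sqrt\kappa$.

(c) If $\gamma<1$, it is $\kappa$-uncertifiable for every fixed $\kappa$, with probabilities averaged over a uniformly random balanced partition.

**Proof:** Conditions (S), (R) and (T) hold. All expected degrees equal $d=(m-1)p+mq$, so $\rho=2\sqrt d$. Also $\lambda_2(P)=(m-1)p-mq=(\gamma+o(1))\sqrt d$. Theorems 1 and 2 give (a) and (b). Part (c) is the usual second-moment obstruction, which is verified in Appendix B. $\square$

Without a cap, the boundary of the envelope is $n(p-q)^2=8(p+q)$ to first order. Every $\gamma>1$ becomes certifiable under a sufficiently small constant cap.

### 6.2. Eigenvector centrality

Take $k=1$ and $P_{ij}=w_iw_j/\sum_lw_l$ for $i\ne j$, with weights $w_i\ge1$. Put $w_*=\max_iw_i$ and $\widetilde w=\sum_iw_i^2/\sum_iw_i$.

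**Corollary 18 (Consistent but uncertifiable):** Suppose that $\log^4n\ll w_*\le n^{o(1)}$ and $1\ll\widetilde w\ll w_*$, and that the smallest multiplicity of a weight diverges. Then the normalised degree vector consistently estimates the population eigenvector centrality. The model is $1$-certifiable if $\widetilde w\ge(1+\varepsilon)\sqrt{w_*}$, and $1$-uncertifiable if $\widetilde w\le(1-\varepsilon)\sqrt{w_*}$.

**Proof:** Conditions (S), (R) and (T) hold, with $d\sim w_*$. Removing the diagonal of $\Theta=ww^\top/\sum_lw_l$ changes it by $o(1)$ in norm. Hence $\lambda_1(P)\sim\widetilde w$, and the top eigenvector is within $o(1)$ of $w/\|w\|$. Consistency follows from $\mathbb E\sum_i(D_i-w_i)^2=O(\sum_iw_i)=O(\|w\|^2/\widetilde w)$.

It remains to show that $\rho\sim\sqrt{w_*}$. Fix $\delta>0$, and put $z=(1+2\delta)\sqrt{w_*}$, $s=(1+\delta)/z$ and $x_i=1/(z-sw_i)$. Then $0<x_i\le1/(2\delta\sqrt{w_*})$ and $zx_i=1+sw_ix_i\le1+w_i/(2\delta w_*)$. For large $n$,
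$$(Px)_i\le\frac{w_i}z\Big(1+\frac{\widetilde w}{2\delta w_*}\Big)\le sw_i ,$$
so $\rho\le z$. Lemma 4 gives the matching lower bound. $\square$

The comparison between $\widetilde w$ and $\sqrt{w_*}$ also governs the largest sample eigenvalue (Chung et al., 2003). Here it limits every valid confidence ball, including one centred at a consistent estimator.

## 7. Discussion

The results divide the gap between estimation and certification into two parts. In the two-block model, everything above the factor four can be removed by a better certificate. The factor four itself is the cost of allowing some edges to be nearly deterministic.

That cost cannot be avoided by testing the model first. Each alternative in Theorem 16, averaged over its frozen ball, gives exactly the same distribution of graphs as $P$. A cap on the edge probabilities must therefore come from knowledge of how the network was generated.

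### 7.1. Scope and limitations

The constant $K_0$ depends on the universal constants in Lemma 3. We have not evaluated it, and we do not claim that the certificates are informative on small networks. By (3.6), any sequence $K_n\to\infty$ gives coverage tending to one uniformly over the declared class, without knowledge of $K_0$. Theorem 14 remains valid if $K_n^{14}\log^4n=o(d)$.

The threshold is proved under (S), (R) and (T). The restriction $d\gg\log^4n$ comes from Lemma 3. For polynomial degrees, Theorem 14 still applies when $p_*\to0$, and Theorem 16 applies at the depths $L$ that its hypothesis allows, but the two bounds do not meet. We also do not determine the exact threshold for $0<\kappa<1$, or for models with more than $k$ positive signal eigenvalues.

## 8. Conclusion

Under (S), (R) and (T), one graph supports an informative and universally valid confidence ball when the $k$th population eigenvalue exceeds the noise norm by a fixed factor, and supports none when it falls short by a fixed factor. An observable correction of the Bethe Hessian spectrum attains this threshold, and a frozen ball prevents any improvement. In the two-block model, a small declared cap on the edge probabilities brings the threshold arbitrarily close to Kesten–Stigum.

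## Appendix A. Proof details for the transfer lemma

We first bound resolvent fluctuations. Let $Z$ be deterministic and real symmetric, and let $Q=(\omega-Z-E)^{-1}$ with $\operatorname{Im}\omega=\eta\le\sqrt{\bar d}$. For deterministic complex unit vectors $x,y$,
$$\operatorname{Var}(x^*Qy)\le3\bar d/\eta^6.\tag{A.1}$$

To prove this, flip the pair $\{a,b\}$ and let $Q'$ be the new resolvent. With $J=e_ae_b^\top+e_be_a^\top$, we have $Q'-Q=\pm QJQ+QJQ'JQ$. The vectors $u=Q^*x$ and $v=Qy$ have norm at most $1/\eta$, so
$$|x^*(Q'-Q)y|^2\le4\big(|u_a|^2|v_b|^2+|u_b|^2|v_a|^2\big)+2\eta^{-4}\big(|u_a|^2+|u_b|^2\big).$$
Multiply by $\sigma_{ab}^2$ and sum over pairs, using $\sigma_{ab}^2\le1/4$ and $\sum_b\sigma_{ab}^2\le\bar d$. The Efron–Stein inequality bounds the variance by $\eta^{-4}+2\bar d\eta^{-6}$, which proves (A.1).

**Proof of Lemma 6:** Put $g^\circ=(\omega-X_t^\circ)^{-1}$. The matrices $O(\omega-Y)^{-1}O^\top$ and $(\omega-X_t^\circ+B)^{-1}$ agree on the range of $(\omega-X_t^\circ+B)O$. Hence $O(\omega-Y)^{-1}O^\top-g^\circ$ has rank at most $2k$ and norm at most $2/\eta$. The absolute values of its diagonal entries therefore sum to at most $4k/\eta$.

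Define the deterministic numbers $m_j=h_\kappa\{\operatorname{Re}(c\,\mathbb Eg^\circ_{jj})\}$, so that $|m_j|\le2/\eta$. Lemma 3(d) and (3.2) give, for large $K$,
$$\sum_j\sigma_{ij}^2\operatorname{Re}(cH_{jj})\le\sum_jP_{ij}m_j+C\Big(\frac{\bar d^2}{\eta^4}+\frac1\eta\Big)\le\sum_jP_{ij}m_j+\frac\eta4.\tag{A.2}$$

Independence gives $\mathbb E|\sum_j(A_{ij}-P_{ij})m_j|\le2\sqrt{\bar d}/\eta$. Forcing one edge to be present changes $g^\circ$ by at most $\eta^{-2}$ in norm. Thus (A.1) gives
$$\mathbb E\big[A_{ij}\,|g^\circ_{jj}-\mathbb Eg^\circ_{jj}|\big]\le P_{ij}\Big(\frac{\sqrt{3\bar d}}{\eta^3}+\frac1{\eta^2}\Big).$$
Since $h_\kappa$ is $1$-Lipschitz,
$$\mathbb E\Big|\sum_jP_{ij}m_j-\sum_jA_{ij}h_\kappa\{\operatorname{Re}(cg^\circ_{jj})\}\Big|\le\frac{C\bar d^{3/2}}{\eta^3}.$$
By Markov's inequality, this difference exceeds $\eta/2$ with probability at most $C\bar d^{3/2}/\eta^4\le C\bar d^{5/2}/\eta^6$.

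Finally, on $\Omega$, (3.5) gives $\|g-g^\circ\|\le12\sqrt\ell/\eta^2$. Replacing $g^\circ$ by $g$ changes the sum by at most $24\bar d\sqrt\ell/\eta^2$, which is at most $\eta/4$ by (3.2). Combining these bounds with (A.2) proves the lemma. $\square$

## Appendix B. The two-block model below Kesten–Stigum

We prove Corollary 17(c) by the standard second-moment method (compare Mossel et al., 2015). Let $s,s'\in\{\pm1\}^n$ be independent uniform balanced label vectors. Let $\mathbb Q$ be the Erdős–Rényi law with probability $\bar p=(p+q)/2$, and let $\mathcal L_s$ be the likelihood ratio of the block model with labels $s$. Put $\theta=(p-q)^2/\{4\bar p(1-\bar p)\}$, so that $n\theta\to\gamma^2<1$. Then
$$\mathbb E_{\mathbb Q}\mathcal L_s\mathcal L_{s'}=\prod_{i<j}(1+\theta s_is_js_i's_j')\le\exp\{\theta(s^\top s')^2/2\}.$$
The inequality of Serfling (1974) for sampling without replacement gives
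$$\mathbb P\{|s^\top s'|\ge y\}\le2\exp\{-y^2/(2n+4)\}.$$
For any two-dimensional $\widehat V$ computed from $A$, Cauchy–Schwarz yields
$$\frac{\mathbb E\|\Pi_{\widehat V}s\|^2}n=\mathbb E_{\mathbb Q}\Big\langle\Pi_{\widehat V},\ \mathbb E_s\frac{\mathcal L_s\,ss^\top}n\Big\rangle\le\Big[2\,\mathbb E\,\frac{(s^\top s')^2}{n^2}\,e^{\theta(s^\top s')^2/2}\Big]^{1/2}=O(n^{-1/2}).$$
If a ball of radius at most $1-\delta$ covers $U_2(P)=\operatorname{span}(\mathbf 1,s)$, then $\|\Pi_{\widehat V}s\|^2\ge\delta n$. Hence $\mathbb P\{\widehat r\le1-\delta\}\le\alpha+o(1)$. $\square$
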